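# High-dimensional low-rank VARMA modeling: polynomial-time estimation and nearly matching computational lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor models for long vector autoregressions are often motivated as approximations to VARMA processes. This paper asks how accurately the VARMA process itself can be learned by an efficient algorithm. Consider $T$ observations of an $N$-dimensional stationary Gaussian VARMA process with state dimension $k\le N$, where $N\le T\le e^N$. The response and predictor ranks are fixed, and the spectral density is bounded above and below. No stability margin or identification condition is imposed. Up to a logarithmic factor, the minimax squared error is $N/T$, and we construct a polynomial-time estimator with squared error
$$\min\{1,\ (N\sqrt k/T)^{2/3},\ Nk/T\}.$$
Two lower bounds support this slower rate. First, some models whose squared norm is within a polylogarithmic factor of it cannot be separated from white noise by polynomials of polylogarithmic degree. Second, let $k$ and $T\ge Nk^2$ be powers of $N$. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on $Nk/T$ by a power of $N$, even if the innovation covariance is known. Since $Nk/T$ is attainable without any rank restriction, the conjecture implies that in this regime low rank gives efficient estimators no polynomial gain in the worst case.

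*Keywords*: Hankel matrix; High-dimensional time series; Low-degree polynomials; Planted clique; Tucker decomposition; VARMA model.

## 1 Introduction

A stationary and invertible vector autoregressive moving average (VARMA) process has the representation
$$y_t=\sum_{j\ge1}A_jy_{t-j}+\epsilon_t,\qquad A_j=B_1\Phi^{j-1}B_2, \tag{1}$$
where $y_t\in\mathbb R^N$ and $\Phi$ is a $k\times k$ matrix with spectral radius below one (Hannan and Deistler, 1988). We call $k$ the state dimension. A small $k$ can describe a very long memory, but the parameters are hard to identify and the likelihood is nonconvex.

Wang, Zheng, Lian and Li (2022) therefore fit a VAR with many lags and stack its transition matrices into a tensor of low Tucker ranks. They point to VARMA processes as a source of low rank along the lags. Their error bounds concern global minimizers, which their algorithms are not guaranteed to find. Huang, Lu and Li (2023) allow infinitely many lags, but assume geometric decay, and their bounds deteriorate as the decay slows. Yüksel, Even and Flammarion (2025) avoid mixing times by bounding the norm of the autoregressive operator, at a cost linear in the lag order. Paulin and Elvira (2026) give a scalable VARMA estimator whose statistical guarantee is for fixed dimension and order. For systems driven by observed inputs, Lee (2022) obtains nearly optimal rates that are free of the memory length.

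On the other hand, tensor problems with independent noise have computational barriers (Zhang and Xia, 2018; Luo and Zhang, 2024). These depend on the size of the tensor. The tensor in (1) is infinitely long, and the cost of the moving average part has, to our knowledge, not been determined.

This paper addresses that question for Gaussian processes with a spectral density bounded above and below. For fixed ranks, $k\le N$ and $N\le T\le e^N$, the squared errors are as follows, up to logarithmic factors.

| Sample size | Unlimited computation | Proposed estimator | Lower bound for the third column |
|---|---|---|---|
| $T\le N\sqrt k$ | $N/T$ | $1$ | low-degree |
| $N\sqrt k\le T\le Nk^2$ | $N/T$ | $(N\sqrt k/T)^{2/3}$ | low-degree |
| $T\ge Nk^2$ | $N/T$ | $Nk/T$ | low-degree and planted clique |

The results have three main features.

(a) The estimator consists of spectral decompositions and one convex program. It needs no initial value, and its guarantee holds however close the roots are to the unit circle.

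(b) The low-degree bound matches the estimator in all three regimes, including the exponent $2/3$, which arises although the model is parametric.

(c) For polynomially growing $k$ and $T\ge Nk^2$, hardness follows from a standard conjecture, through a reduction whose output is a single stationary trajectory. In that regime a rank-one VAR($k$) model can be estimated efficiently at the rate $N\sqrt k/T$. Allowing moving average terms at the same state dimension thus costs efficient estimators a factor of about $\sqrt k$, while it changes the minimax rate by at most a logarithm.

Section 2 introduces the model and its minimax rate. Section 3 presents the estimator, and Section 4 the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Multilinear low-rank VARMA model

### 2.1 Notation

For a sequence $B=(B_h)$ of matrices, vectors or scalars, let
$$B(z)=\sum_hB_hz^h,\qquad \|B\|_F^2=\sum_h\|B_h\|_F^2,\qquad \|B\|_\infty=\sup_{|z|=1}\|B(z)\|_{\rm op}.$$
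The Fejér mean of order $P$ has coefficients $(1-|h|/P)_+B_h$, and it increases neither norm. The symbol $\int$ denotes the average over the unit circle.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on the number $K\ge2$ below. Throughout, $N$ exceeds a sufficiently large absolute constant and $N\le T\le e^N$.

### 2.2 The model

We observe $y_1,\dots,y_T$ from the stationary solution of (1). The innovations are i.i.d. $N(0,\Sigma)$, with $\Sigma$ unknown.

**Assumption 1.** $\det(I-A(z))\neq0$ for $|z|\le1$. Moreover, $\|A\|_\infty\le K$, $\|(I-A)^{-1}\|_\infty\le K$ and $K^{-1}I\le\Sigma\le KI$.

**Assumption 2.** The matrices $(A_1,A_2,\dots)$ and $(A_1',A_2',\dots)$ have rank at most $r$, where $r\le\min(k,N)$.

Denote this class by $\Theta(r,k)$. Assumption 1 bounds the quantities $\mu_{\min}$ and $\mu_{\max}$ of Basu and Michailidis (2015), and it amounts to bounding the spectral density above and below. It places no bound on the spectral radius of $\Phi$ other than one.

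Assumption 2 restricts the response and predictor ranks of Wang et al. (2022). All three Tucker ranks of (1) are automatically at most $k$, so $r=\min(k,N)$ means no restriction.

The loss is $\|\widehat A-A\|_F^2$, summed over all lags. By Lemma 1(i), it is comparable to the excess one-step forecast error on a new trajectory.

### 2.3 The statistical benchmark

**Proposition 1.** *Let $r\le k\le N$. There is an estimator, based on exhaustive search, whose loss is at most $CrN\log T/T$ with probability at least $1-Ce^{-N}$, uniformly over $\Theta(r,k)$. Every estimator has loss at least $crN/T$ with probability at least $1/2$ at some point of $\Theta(r,k)$.*

Thus the state dimension plays no role when computation is unlimited.

## 3 Polynomial-time estimation

### 3.1 Denoising the autocovariances

Let $\Gamma_h=\mathbb E(y_ty_{t-h}')$. Take three consecutive segments of length $n=\lfloor T/3\rfloor$. For $h\in\mathbb Z$, put
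$$\widehat\Gamma_h^{(i)}=n^{-1}\sum_t y_ty_{t-h}',$$
where the sum is over those $t$ for which $t$ and $t-h$ both lie in segment $i$. Each of the following algorithms returns estimates $\widetilde\Gamma_1,\dots,\widetilde\Gamma_P$.

**Algorithm 1 (multiscale truncation).** Let $P$ be the largest power of two not exceeding $T/N$. For $L=1,2,4,\dots,P$:

1. Compute the best approximation of rank at most $2k$ to the block Hankel matrix $(\widehat\Gamma^{(1)}_{i+j-1})_{1\le i,j\le L}$.
2. For $L/2<h\le L$, let $\widetilde\Gamma_h$ be the average of its $h$ blocks with $i+j-1=h$.

**Algorithm 2 (projection).** Given $P$:

1. Let $\widehat S$ be the symmetric part of $\sum_{0<|h|\le P}\widehat\Gamma_h^{(1)}\widehat\Gamma_h^{(2)\prime}$.
2. Let $\widehat U$ contain its $\min(2r,N)$ leading orthonormal eigenvectors.
3. Put $\widetilde\Gamma_h=\widehat U\widehat U'\widehat\Gamma_h^{(3)}\widehat U\widehat U'$.

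Algorithm 1 applies the multiscale idea of Lee (2022) to autocovariances. Algorithm 2 pools lags as in Lam and Yao (2012). It multiplies different subsamples to remove the bias, in the spirit of Xia, Yuan and Zhang (2021).

### 3.2 Constrained Yule–Walker estimation

Set $\widetilde\Gamma_0=\widehat\Gamma_0^{(1)}$ and $\widetilde\Gamma_{-h}=\widetilde\Gamma_h'$. Define $\widehat A$ as a minimizer, over $B=(B_1,\dots,B_P)$, of
$$\sum_{h=1}^P\Big\|\widetilde\Gamma_h-\sum_{j=1}^PB_j\widetilde\Gamma_{h-j}\Big\|_F^2\quad\text{subject to}\quad\|B\|_F\le K\sqrt r,\quad\max_{z^{8P}=1}\|B(z)\|_{\rm op}\le K. \tag{2}$$
This is a convex program of polynomial size, and it suffices to solve it to accuracy $1/T$.

The last constraint is related to that of Yüksel et al. (2025). Here it makes the solution stable under Frobenius perturbations of the autocovariances, even when the estimated $NP\times NP$ covariance matrix is singular or indefinite.

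### 3.3 Theoretical properties

**Theorem 1.** *Each of the following holds with probability at least $1-Ce^{-N}$, uniformly over $\Theta(r,k)$.*

*(i) For every $k$, Algorithm 1 followed by (2) gives*
$$\|\widehat A-A\|_F^2\lesssim\frac{Nk}{T}\log\frac{2T}{N}.$$

*(ii) Let $k\le N$, $\kappa=k/r$ and $N\sqrt\kappa\le T\le N\kappa^2$. Algorithm 2 with $P=\lceil(\kappa T/N)^{2/3}\rceil$, followed by (2), gives*
$$\|\widehat A-A\|_F^2\lesssim r\,(N\sqrt\kappa/T)^{2/3}.$$

The zero estimator has loss at most $rK^2$. Hence, for $k\le N$, one of three polynomial-time estimators has loss $O\{r\,\psi(k/r)\log(2T/N)\}$, where
$$\psi(x)=\min\{1,\ (N\sqrt x/T)^{2/3},\ Nx/T\}.$$
The choice among them depends only on $N,T,k$ and $r$. When $r=k\le N$, Proposition 1 shows that part (i) is minimax up to the logarithm.

**Remark 1.** Suppose $r=1$, $k\le N$ and $A_j=0$ for $j>k$. If $T\ge N\sqrt k$, the same proof shows that Algorithm 2 with $P=k$ leads to loss $O(N\sqrt k/T)$. This is the familiar unfolding rate for an $N\times N\times k$ tensor. Section 4 gives evidence that it does not survive the addition of moving average terms.

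## 4 Computational lower bounds

### 4.1 Low-degree polynomials

Let $\mathbb P_0$ be the law of white noise with $\Sigma=I$, which belongs to every class $\Theta(r,k)$.

**Theorem 2.** *There are absolute constants $c,C,D_0>0$ with the following property. Let $4\le k\le N$ and $D_0\le D\le\sqrt N$. There is a prior on $\Theta(1,k)$ under which, almost surely,*
$$\|A\|_F^2\ge cD^{-4}\psi(k).$$
*The corresponding mixture law $\mathbb P_1$ of $(y_1,\dots,y_T)$ satisfies*
$$(\mathbb E_1g-\mathbb E_0g)^2\le(C/D)\operatorname{var}_0(g)$$
*for every polynomial $g$ of degree at most $D$.*

An estimator whose loss is uniformly below $cD^{-4}\psi(k)/9$ would separate $\mathbb P_1$ from $\mathbb P_0$, by thresholding $\|\widehat A\|_F$. With $D=\log^2N$, Theorem 2 is therefore the usual low-degree evidence (Kunisky, Wein and Bandeira, 2022) that Theorem 1 is optimal for fixed $r$, up to logarithms. The theorem is unconditional, but it concerns polynomials and not all efficient algorithms.

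**Remark 2.** The following heuristic explains the rate. The prior places about $k$ resonances of bandwidth $1/M$ at unknown frequencies, so its squared norm is about $s=k/M$. One resonance can be detected on its own if $Ts/k\gtrsim N$. All $M$ frequency bands can be pooled if $Ts\gtrsim N\sqrt M$. Both methods fail when $s\ll\psi(k)$. The competition between them resembles that in sparse principal component analysis (Berthet and Rigollet, 2013).

### 4.2 Reduction from hypergraphic planted clique

The following conjecture is a standard basis for hardness in tensor problems; see Zhang and Xia (2018) and Luo and Zhang (2020).

**Conjecture HPC.** Fix $d\ge3$ and $\delta>0$. Consider a random $d$-uniform hypergraph on $\nu$ vertices with edge probability $1/2$. No randomized polynomial-time test detects a clique planted on a uniformly random set of at most $\nu^{1/2-\delta}$ vertices, with the sum of its two error probabilities at most $1/3$ for all large $\nu$.

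As usual for such reductions, we allow real arithmetic and Gaussian sampling.

**Theorem 3.** *Assume Conjecture HPC. Fix $0<\beta\le1$, $\gamma\ge1+2\beta$ and $\varepsilon>0$, and let $k=\lfloor N^\beta\rfloor$ and $T=\lceil N^\gamma\rceil$. No randomized polynomial-time estimator satisfies*
$$\mathbb P\big(\|\widehat A-A\|_F^2\le N^{-\varepsilon}Nk/T\big)\ge0.9$$
*for all large $N$ and all models in $\Theta(1,k)$ with $\Sigma=I$.*

Since $\Theta(1,k)\subset\Theta(r,k)$, Theorems 1(i) and 3 identify the polynomial-time rate in this regime as $N^{o(1)}Nk/T$ for every $r$, under the conjecture. The minimax rate, in contrast, is proportional to $r$.

## 5 Conclusion and discussion

For fixed ranks and $k\le N$, a well-conditioned Gaussian VARMA model can be estimated in polynomial time at the rate $\psi(k)$, up to a logarithm. The lower bounds indicate that the gap to the minimax rate $N/T$ is intrinsic.

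Three questions remain open. Firstly, for $T<Nk^2$ our matching evidence is of the low-degree kind only, and it matches only for bounded $r$. Secondly, the logarithmic factors have not been optimized. Lastly, the proofs use Gaussian innovations, and the estimator is a forecasting filter that need not itself define a stationary process.

## Appendix A. Proofs of Theorems 1–3

The proofs use Lemmas 1–4 of Appendix C.

### Proof of Theorem 1

Write $\Gamma_h^\circ=(1-|h|/n)_+\Gamma_h$ for the mean of $\widehat\Gamma_h^{(i)}$, and put $E_h^{(i)}=\widehat\Gamma_h^{(i)}-\Gamma_h^\circ$. By Lemma 1(ii),
$$\sum_{h\ge1}\|\Gamma_h^\circ-\Gamma_h\|_F^2\lesssim k/T. \tag{3}$$
Let $\Delta_h=\widetilde\Gamma_h-\Gamma_h$ and $\delta^2=\sum_{h=1}^P\|\Delta_h\|_F^2$.

*Step 1: stability of (2).* For $1\le h\le P$, let
$$\mathcal R(B)_h=\Gamma_h-\sum_jB_j\Gamma_{h-j},$$
and define $\widetilde{\mathcal R}$ in the same way from $\widetilde\Gamma$. Then
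$$\widetilde{\mathcal R}(B)_h-\mathcal R(B)_h=\Delta_h-\sum_{j\ne h}B_j\Delta_{h-j}-B_h\Delta_0 .$$
The middle terms are Fourier coefficients of $B(z)\sum_{0<|h|\le P}\Delta_hz^h$. Bernstein's inequality for polynomials gives $\|B\|_\infty\le2K$ for feasible $B$. By Parseval's identity, every feasible $B$ satisfies
$$\|\widetilde{\mathcal R}(B)-\mathcal R(B)\|_F\le\eta:=(1+2\sqrt2K)\delta+K\sqrt r\,\|\Delta_0\|_{\rm op}.$$

The Fejér mean $\bar A$ of order $P$ of $A$ is feasible, and Lemma 1(ii) gives $\|\bar A-A\|_F^2\le kK^2/P$. Since $\Gamma_h=\sum_{j\ge1}A_j\Gamma_{h-j}$ for $h\ge1$, the entries of $\mathcal R(\bar A)$ are Fourier coefficients of $(A-\bar A)(z)\Gamma(z)$. Hence $\|\mathcal R(\bar A)\|_F\le\lambda_+\|A-\bar A\|_F$.

Moreover, $\mathcal R(\widehat A)-\mathcal R(\bar A)=(\bar A-\widehat A)\Gamma^*$, where $\Gamma^*\ge\lambda_-I$ is the covariance matrix of $(y_{t-1}',\dots,y_{t-P}')'$. The optimality of $\widehat A$ yields
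$$\lambda_-\|\widehat A-\bar A\|_F\le2\|\mathcal R(\bar A)\|_F+2\eta.$$
Lemma 2(ii) gives $\|\Delta_0\|_{\rm op}\lesssim\sqrt{N/T}$ with probability at least $1-e^{-N}$. Therefore
$$\|\widehat A-A\|_F^2\lesssim\delta^2+rN/T+k/P. \tag{4}$$
If $A_j=0$ for $j>P$, we may take $\bar A=A$, and the last term disappears.

*Step 2: Algorithm 1.* Since $2L\le n$,
$$\Gamma^\circ_{i+j-1}=\Big(1-\frac{i-1}n\Big)\Gamma_{i+j-1}-\frac jn\,\Gamma_{i+j-1}.$$
By Lemma 1(ii), the Hankel matrix $(\Gamma^\circ_{i+j-1})_{i,j\le L}$ thus has rank at most $2k$.

After reversing its block columns, $(E^{(1)}_{i+j-1})_{i,j\le L}$ is a submatrix of the block Toeplitz operator with symbol $\sum_{h=1}^{2L-1}E_h^{(1)}z^h$. Apply Lemma 2(ii) with $x=2N$. As $L\le T/N$, the operator norm of this matrix is $O(\sqrt{LN/T})$, simultaneously at the $O(N)$ scales.

The truncated matrix differs from $(\Gamma^\circ_{i+j-1})$ by a matrix of rank at most $4k$ and at most twice that operator norm. Its squared Frobenius error is therefore $O(kLN/T)$. Each $\widetilde\Gamma_h$ averages more than $L/2$ blocks, so
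$$\sum_{L/2<h\le L}\|\widetilde\Gamma_h-\Gamma_h^\circ\|_F^2\lesssim kN/T.$$
Summing over the scales and using (3) and (4) proves part (i).

*Step 3: the subspace in Algorithm 2.* Let $k\le N$, and suppose that $\xi:=N\sqrt P/T\le2$. By Lemma 3, we may treat the three segments as independent, provided that our bounds fail with probability at most $Ce^{-x}$, where $x=C_1N$ and $C_1$ is large. We do so in Steps 3 and 4.

Place the blocks with $0<|h|\le P$ side by side, to form the $N\times2NP$ matrices $R=(\Gamma_h^\circ)$ and $E^{(i)}=(E_h^{(i)})$. By Lemma 1(iii), $R$ has rank at most $2r$. Let $V$ be an orthonormal basis of its row space, and put
$$e_1=\max_{i=1,2}\|E^{(i)}V\|_{\rm op},\qquad e_2=\|E^{(1)}E^{(2)\prime}\|_{\rm op}.$$

A sequence $b$ with $2P$ nonzero terms has $\|b\|_\infty\le\sqrt{2P}\|b\|_F$. Lemma 2(i) and $1/4$-nets of two spheres of dimension at most $N$ then give
$$e_1\lesssim\sqrt{N/T}+\xi\lesssim\sqrt\xi.$$

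To bound $e_2$, first note that Lemma 2(ii) gives
$$\|E^{(2)}\|_\infty\lesssim\sqrt{NP/T}+NP/T.$$
By Parseval's identity this also bounds $\|E^{(2)}\|_{\rm op}$. Next, $(\widehat\Gamma_h^{(2)})_{|h|\le P}$ is a block row of the positive semidefinite matrix $\mathbb T$ in Lemma 2(iii). Its squared norm is at most $\|\widehat\Gamma_0^{(2)}\|_{\rm op}\|\mathbb T\|_{\rm op}\lesssim1+NP/T$. Use the first bound when $T\ge NP$, and the second, with $\|R\|_{\rm op}\le\lambda_+$, otherwise. In both cases,
$$\|E^{(2)}\|_{\rm op}\lesssim\sqrt{NP/T}.$$

Now condition on segment 2, and apply Lemma 2(i) with $b_h=E_h^{(2)\prime}v$, for $u$ and $v$ in $1/4$-nets of the unit sphere. This gives
$$e_2\lesssim\sqrt{\frac{NP}T}\sqrt{\frac NT}+\Big(\sqrt{\frac{NP}T}+\frac{NP}T\Big)\frac NT\lesssim\xi.$$

For unit vectors $u$ orthogonal to the columns of $R$, we have $u'\widehat Su\le e_2$. By the Courant–Fischer theorem, the same bound holds for every unit vector $u$ orthogonal to $\widehat U$. For such $u$,
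$$e_2\ge u'\widehat Su\ge\|R'u\|^2-2e_1\|R'u\|-e_2,$$
so that $\|R'u\|^2\le4e_1^2+4e_2\lesssim\xi$. Put $\Pi=\widehat U\widehat U'$. Since $\Gamma^\circ_{-h}=\Gamma_h^{\circ\prime}$,
$$\sum_{h=1}^P\|\Gamma_h^\circ-\Pi\Gamma_h^\circ\Pi\|_F^2\le\|(I-\Pi)R\|_F^2\lesssim r\xi. \tag{5}$$

*Step 4: the projected noise.* Condition on $\widehat U$, and let $y$ denote segment 3. Write $(\widehat U'\widehat\Gamma_h^{(3)}\widehat U)_{1\le h\le P}=\phi(y,y)$, where $\phi$ is bilinear. By Lemma 2(i), the centered array has expected squared norm $\sigma^2\lesssim r^2P/T$.

Let $\tilde y$ be an independent copy of $y$. By Chebyshev's inequality, for $t>0$,
$$\mathbb P\{\|\phi(y,y)-\mathbb E\phi(y,y)\|_F>t+2\sigma\}\le2\,\mathbb P\{\|\phi(y,y)-\phi(\tilde y,\tilde y)\|_F>t\}.$$
The last difference equals $\phi(a,b)+\phi(b,a)$, where $a=(y+\tilde y)/\sqrt2$ and $b=(y-\tilde y)/\sqrt2$ are independent copies of $y$.

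Viewing $a$ as an $n\times N$ matrix, we have $\phi(a,b)=n^{-1}(a\widehat U)'Z$. Here $Z$ has rows $(b_{t-1}'\widehat U,\dots,b_{t-P}'\widehat U)$, padded with zeros. Lemma 2(ii) and (iii) give $\|Z\|_F^2\lesssim rPT$ and $\|Z\|_{\rm op}^2\lesssim T+NP$. Gaussian concentration conditional on $b$ yields
$$\|\phi(a,b)\|_F^2\lesssim\frac{r\|Z\|_F^2+N\|Z\|_{\rm op}^2}{T^2}\lesssim\frac{r^2P}T+\frac NT+\xi^2 .$$
Together with (3) and (5), this proves $\delta^2\lesssim r\xi+r^2P/T$.

In part (ii), we have $\xi\le\sqrt2(N\sqrt\kappa/T)^{2/3}\le2$ and $k/P\le r(N\sqrt\kappa/T)^{2/3}$. Also $P\le2\kappa^2$, so $r\sqrt P\le\sqrt2N$ and $r^2P/T\lesssim r\xi$. The result follows from (4). Taking $r=1$ and $P=k$ proves Remark 1. ∎

### Proof of Theorem 2

All constants in this proof are absolute.

*Step 1: the prior.* Put $m=\lfloor k/4\rfloor$, $s=D^{-4}\psi(k)$ and $M=m/s\ge m$. For $1\le i\le m$, independently draw $\theta_i$ uniformly from $[\pi(i-1)/m,\pi i/m]$ and $\vartheta_i$ uniformly from $[0,2\pi]$. With the filters of Lemma 4, set
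$$w=c_0\sum_{i=1}^m\varphi_{\theta_i,\vartheta_i}.$$
There is one frequency in each interval of length $\pi/m\ge\pi/M$. Hence Lemma 4 gives $\|w\|_\infty\le1/2$ for a small constant $c_0$. It also gives $\int|w|\lesssim s$, so $\|w\|_F^2\lesssim s$.

Averaging over the phases and frequencies shows that
$$\mathbb Ew_j=0,\qquad \mathbb Ew_jw_{j'}=\frac{c_0^2\,m\,h_j^2}{2M^2}\,1\{j=j'\}. \tag{6}$$
Thus $\mathbb E|w(z)|^2$ is constant on the circle, and $\mathbb E\|w\|_F^2\asymp s$. Consequently the event $\mathcal E=\{\|w\|_F^2\ge cs\}$ has probability bounded away from zero for small $c$.

Let $u$ and $v$ be independent uniform sign vectors on two disjoint sets of $\lfloor N/2\rfloor$ coordinates, scaled to unit length. Draw $w$ conditionally on $\mathcal E$, and set
$$A(z)=w(z)uv',\qquad \Sigma=I-\|w\|_F^2\,uu'.$$
The state dimension is at most $4m\le k$. Since $A(z)^2=0$, we have $\det(I-A)=1$ and $(I-A)^{-1}=I+A$. The model therefore belongs to $\Theta(1,k)$, and $\|A\|_F^2\ge cs$.

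*Step 2: the low-degree norm.* The covariance matrix of the sample is $I+H$, where
$$H=uu'\otimes Q+uv'\otimes W+vu'\otimes W'.$$
Here $W$ and $Q$ are the $T\times T$ Toeplitz matrices with symbols $w(z)$ and $q(z)=|w(z)|^2-\|w\|_F^2$. Put
$$J=\begin{pmatrix}Q&W\\W'&0\end{pmatrix}.$$
Then $\|H\|_{\rm op}=\|J\|_{\rm op}\le3/4$ and $\|J\|_F^2\lesssim Ts$.

Let a tilde denote an independent draw. Gaussian integration shows that the likelihood ratios of $N(0,I+H)$ and $N(0,I+\tilde H)$ have inner product $\det(I-H\tilde H)^{-1/2}$ in $L^2(\mathbb P_0)$. The Hermite coefficients of the first are generated by $\exp(x'Hx/2)$. Hence the odd components vanish, and the component of degree $2j$ is homogeneous of degree $j$ in $H$. As in Bandeira et al. (2021), it follows that
$$\sup_{\deg g\le D}\frac{(\mathbb E_1g-\mathbb E_0g)^2}{\operatorname{var}_0(g)}=\sum_{1\le j\le D/2}\mathbb E\,[t^j]\exp\Big(\sum_{i\ge1}\frac{t^i\tau_i}{2i}\Big), \tag{7}$$
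where $\tau_i=\operatorname{tr}\{(H\tilde H)^i\}$ and $[t^j]$ extracts a coefficient.

Let $\alpha_1=u'\tilde u$, $\alpha_2=v'\tilde v$, $\rho=\max(|\alpha_1|,|\alpha_2|)$ and $O=\operatorname{diag}(\alpha_1I_T,\alpha_2I_T)$. Then $\tau_i=\operatorname{tr}\{(JO\tilde JO)^i\}$. In particular,
$$\tau_1=\alpha_1^2\operatorname{tr}(Q\tilde Q)+2\alpha_1\alpha_2\operatorname{tr}(W\tilde W'),\qquad |\tau_i|\le C\rho^{2i}Ts\quad(i\ge2).$$
So $|\tau_i|\le Y^i$ for all $i$, where
$$Y=|\tau_1|+C\rho^2(1+\sqrt{Ts}).$$
The $j$th coefficient in (7) is then at most $[t^j](1-tY)^{-1}=Y^j$ in absolute value. As $Y\ge0$, removing the conditioning on $\mathcal E$ costs only a constant factor in $\mathbb EY^j$. We remove it from now on.

*Step 3: the first trace.* Condition on $\tilde w$. Let $g_1$ and $g_2$ be the Fejér means of order $T$ of $\tilde w$ and $\tilde q$. Both satisfy $\|g_l\|_\infty\le1$ and $\int|g_l|^2\lesssim s$, and $\int g_2=0$. Therefore
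$$F_1:=T^{-1}\operatorname{tr}(W\tilde W')=\int w\bar g_1,\qquad F_2:=T^{-1}\operatorname{tr}(Q\tilde Q)=\int|w|^2g_2 .$$
By (6), both have mean zero.

Fix $l\in\{1,2\}$, and with $\chi$ as in Lemma 4 define
$$\Omega(\theta)=M\int_{-\pi}^{\pi}\{\chi(\omega-\theta)+\chi(\omega+\theta)\}\,|g_l(e^{i\omega})|\,d\omega.$$
Young's inequality gives $\Omega\lesssim1$ and $\int\Omega^2\lesssim s$. Replacing $(\theta_i,\vartheta_i)$ by $(\theta_i^*,\vartheta_i^*)$ changes $F_l$ by at most $C\{\Omega(\theta_i)+\Omega(\theta_i^*)\}/M$. The martingale differences of $F_l$ thus satisfy
$$|d_i|\lesssim\{\Omega(\theta_i)+\mathbb E\Omega(\theta_i)\}/M.$$

The variables $\Omega(\theta_i)^2$ are independent and bounded, and their means sum to $O(ms)$. By Chernoff's bound, their sum has $L^{D/2}$ norm $O(ms+D)$. Burkholder's inequality, $\|\sum d_i\|_{L^D}\le D\|(\sum d_i^2)^{1/2}\|_{L^D}$, now gives
$$\|F_l\|_{L^D}\lesssim\frac{D\sqrt{ms+D}}M\lesssim D^{3/2}\Big(\frac{s^{3/2}}{\sqrt k}+\frac sk\Big)\lesssim D^{-5/2}\frac NT .$$
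The last inequality is the definition of $\psi(k)$.

Finally, $\rho$ is independent of $(w,\tilde w)$, and $\|\rho^2\|_{L^D}\lesssim D/N$ by Khintchine's inequality. Also $Ts\le D^{-4}Nk\le D^{-4}N^2$. Hence
$$\|Y\|_{L^D}\lesssim D^{-3/2}+D/N+D^{-1}\lesssim D^{-1}.$$
For large $D_0$, the sum (7) is at most $C\sum_{j\ge1}(C/D)^j\lesssim1/D$. ∎

### Proof of Theorem 3

Constants may depend on $\beta,\gamma,\varepsilon$, and we may assume $\varepsilon<\beta$. Choose positive integers $d_1,d_2$ with
$$\beta-\varepsilon/4<d_2/(2d_1)<\beta.$$
Let $d=2d_1+d_2$ and $\delta=\varepsilon d_1/(4d)$. Given $\nu$, put
$$\ell=\lfloor\nu^{1/2-\delta}\rfloor,\qquad N_0=\nu^{d_1},\qquad N=2N_0,\qquad M=\nu^{d_2}.$$
Note that $T\ge NM$.

*Step 1: a Gaussian tensor.* Take a $d$-uniform hypergraph on $d\nu$ vertices, possibly with a planted clique of size $d\ell$. Split the vertices into $d$ equal parts. With probability tending to one, a planted clique has between $\ell/2$ and $2\ell$ vertices in each part.

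Keep the edges that meet every part, and group the parts into sets of $d_1$, $d_1$ and $d_2$. This gives an $N_0\times N_0\times M$ array of fair bits. In the planted case, the array equals one on a block $S_1\times S_2\times S_3$, with $|S_1|\asymp|S_2|\asymp\ell^{d_1}$ and $|S_3|\asymp\ell^{d_2}$.

We use the rejection kernel of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). For $\mu=c/\sqrt{\log\nu}$, this polynomial-time randomized map sends a fair bit to $N(0,1)$ and the bit one to $N(\mu,1)$, each within total variation $\nu^{-d-1}$. Applied entrywise, it produces, up to total variation $o(1)$, the slices
$$Z_l=\mu\,1\{l\in S_3\}\,\mathbf 1_{S_1}\mathbf 1_{S_2}'+G_l,\qquad 1\le l\le M.$$
The $G_l$ have independent standard normal entries. In the null case the first term is absent.

*Step 2: a bank of resonators.* Let $\varphi_l=\varphi_{2\pi l/M,-\pi/4}$, with coefficients $\varphi_{l,j}$. Lemma 4 gives $\sum_l|\varphi_l(z)|\lesssim1$ on the circle.

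For $i\ge0$, let $F_i$ be the $M\times M$ matrix with entries $\varphi_{l,j}$, with rows $iM<j\le(i+1)M$ and columns $l$. It equals $(2M)^{-1/2}\operatorname{diag}(h_j)$ times the orthogonal Hartley matrix. Hence
$$\|F_i\|_{\rm op}\lesssim(i+1)e^{-i}M^{-1/2},\qquad \sigma_{\min}(F_1)\gtrsim M^{-1/2}. \tag{8}$$

Let $(b_t)$ be standard white noise in $\mathbb R^{N_0}$. Let $X$ be the $T\times N_0M$ matrix whose $t$th row lists the vectors $\sum_j\varphi_{l,j}b_{t-j}'$ for $1\le l\le M$. The pair $(X,(b_t)_{1\le t\le T})$ is Gaussian with an explicit covariance matrix, so it can be sampled in polynomial time.

We have $X=\sum_{i\ge0}X_i(F_i\otimes I)$, where $X_i$ contains lags $iM+1,\dots,(i+1)M$ of $b$. Integrating the tail bound in Lemma 2(iii) gives $\mathbb E\|X_i\|_{\rm op}\lesssim\sqrt{T+NM}\lesssim\sqrt T$. By (8), $\mathbb E\|X\|_{\rm op}\lesssim\sqrt{T/M}$. Thus, with probability tending to one,
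$$\|X\|_{\rm op}\le\Lambda:=\sqrt{T\log\nu/M}.$$

*Step 3: the trajectory.* On this event, draw a fresh $T\times N_0$ standard Gaussian matrix $G$, and form
$$a=\Lambda^{-1}X(Z_1,\dots,Z_M)'+(I-XX'/\Lambda^2)^{1/2}G.$$
Output $y_t=(a_t',b_t')'$, where $a_t'$ is the $t$th row of $a$.

Given $b$, the noise in each column of $a$ has covariance $XX'/\Lambda^2+(I-XX'/\Lambda^2)=I$, and the columns are independent. Up to total variation $o(1)$, the output is therefore white noise in the null case. In the planted case it is a stationary trajectory of (1), with $\Sigma=I$ and
$$A(z)=\frac\mu\Lambda\sum_{l\in S_3}\varphi_l(z)\begin{pmatrix}0&\mathbf 1_{S_1}\mathbf 1_{S_2}'\\0&0\end{pmatrix}.$$

This model has ranks one and state dimension at most $4|S_3|=o(k)$. Also $\|A\|_\infty^2\lesssim\mu^2N_0M/T\to0$. It thus belongs to $\Theta(1,k)$ for large $\nu$. By (8) and the choice of $d_1,d_2,\delta$,
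$$\|A\|_F^2\gtrsim\frac{\mu^2|S_1||S_2||S_3|}{\Lambda^2M}\gtrsim\frac{\ell^d}{T\log^2\nu}\gtrsim\frac{N^{1+\beta-\varepsilon/2}}{T\log^2\nu}.$$

This eventually exceeds $9e$, where $e=N^{-\varepsilon}Nk/T$. Given an estimator as in the theorem, declare a clique when $\|\widehat A\|_F>1.5\sqrt e$. The two error probabilities sum to at most $0.2+o(1)$, which contradicts Conjecture HPC. ∎

## Appendix B. Proof of Proposition 1

*Upper bound.* Write $A_j=U_1B_1\Phi^{j-1}B_2U_2'$, now with $U_1,U_2\in\mathbb R^{N\times r}$ and with $B_1$ and $B_2'$ having $r$ rows. Restrict $\Phi$ to the span of the vectors $\Phi^ib$, where $b$ runs over the columns of $B_2$.

Build a basis of this span by taking $b,\Phi b,\Phi^2b,\dots$ for each column in turn, stopping each chain at the first linear dependence. In this basis, all but at most $r$ columns of $\Phi$ are determined by the chain lengths. There are at most $(k+1)^r$ choices of chain lengths, and each leaves at most $2Nr+3kr\le5Nr$ free parameters.

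Let $L=\lfloor T/2\rfloor$, and let $\mathcal P$ be the set of Fejér means of order $L$ of filters in the class. Their entries lie in $[-K,K]$ and are polynomials of degree at most $L+3$ in the parameters. Partition each entry into intervals of length $1/(NT)$.

A family of $p$ real polynomials of degree at most $D$ in $d\le p$ variables has at most $(CDp/d)^d$ sign patterns (Pollack and Roy, 1993). Hence $\mathcal P$ meets at most $\exp(CNr\log T)$ cells. Choose one point of $\mathcal P$ in each, and let $\check A$ minimize
$$\mathcal L(B)=\frac1{T-L}\sum_{t>L}\Big\|y_t-\sum_{j\le L}B_jy_{t-j}\Big\|^2$$
over the chosen points. By Lemma 1(ii), one of these points, $A^\circ$, satisfies $\|A^\circ-A\|_F^2\lesssim k/T$.

Let $B$ be another, with $\rho^2=\|B-A^\circ\|_F^2\ge C_2Nr\log T/T$. For large $C_2$, Lemma 1(i) shows that $\mathcal L(B)-\mathcal L(A^\circ)$ has mean at least $c\rho^2$. It is the average inner product of the outputs of the filters $A^\circ-B$ and $2I-A^\circ-B$. Both filters have bounded $\|\cdot\|_\infty$ norm. The matrix of this quadratic form therefore has Frobenius norm $O(\rho/\sqrt T)$ and operator norm $O(1/T)$.

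The Hanson–Wright inequality gives $\mathbb P\{\mathcal L(B)\le\mathcal L(A^\circ)\}\le2e^{-cT\rho^2}$. A union bound completes the proof.

*Lower bound.* Take $\Sigma=I$ and $A_j=0$ for $j>1$. Let $A_1$ vanish outside an off-diagonal block of size $\lfloor N/2\rfloor\times\min(r,\lfloor N/2\rfloor)$, with entries $\pm c_0/\sqrt T$.

At least half of these sign matrices have operator norm at most $Cc_0\sqrt{N/T}\le1/2$. The Gilbert–Varshamov argument selects $e^{cNr}$ of them with pairwise squared distances at least $cc_0^2Nr/T$. The Kullback–Leibler divergence of each from white noise is $O(T\|A_1\|_F^2)=O(c_0^2Nr)$. Fano's inequality gives the result for small $c_0$. ∎

## Appendix C. Four lemmas

**Lemma 1.** *Let $\lambda_-=K^{-1}(K+1)^{-2}$ and $\lambda_+=K^3$. Every model in $\Theta(r,k)$ has the following properties.*

*(i) $\lambda_-I\le\Gamma(z)\le\lambda_+I$ for $|z|=1$. The same bounds hold for the covariance matrix of any finite set of observations.*

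*(ii) The cross-covariance between $(y_s)_{s<t}$ and $(y_s)_{s\ge t}$ has rank at most $k$. Moreover,*
$$\sum_{j\ge1}j\|A_j\|_F^2\le kK^2,\qquad\sum_{h\ge1}h\|\Gamma_h\|_F^2\le k\lambda_+^2.$$

*(iii) The rows and columns of all $\Gamma_h$ with $h\neq0$ lie in one subspace of dimension at most $2r$.*

*Proof.* Let $\Psi=(I-A)^{-1}$. Part (i) follows from $\Gamma(z)=\Psi(z)\Sigma\Psi(z)^*$.

For (ii), the $k$-dimensional state $\zeta_t=\sum_{j\ge1}\Phi^{j-1}B_2y_{t-j}$ satisfies
$$y_t=B_1\zeta_t+\epsilon_t,\qquad \zeta_{t+1}=(\Phi+B_2B_1)\zeta_t+B_2\epsilon_t.$$
The conditional mean of the future given the past is thus a linear function of $\zeta_t$, which proves the rank bound. The Hankel operators $(A_{i+j-1})$ and $(\Gamma_{i+j-1})$ have rank at most $k$, and norms at most $K$ and $\lambda_+$. The two sums are their squared Frobenius norms.

For (iii), let $U_1$ and $U_2$ span the column and row spaces of the $A_j$. For $j\ge1$, the coefficient $\Psi_j$ is a sum of products of transition matrices, so it has the form $U_1H_jU_2'$. For $h\ge1$,
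$$\Gamma_h=\Psi_h\Sigma+\sum_{i\ge1}\Psi_{h+i}\Sigma\Psi_i'.$$
Its rows and columns therefore lie in the span of $U_1$ and $\Sigma U_2$. ∎

**Lemma 2.** *Let $\widehat\Gamma_h$ be computed from one segment of length $n$, and let $E_h=\widehat\Gamma_h-\mathbb E\widehat\Gamma_h$.*

*(i) For a fixed unit vector $u$ and a fixed sequence of vectors $b$, the variable $\sum_hu'E_hb_h$ has variance $O(\|b\|_F^2/n)$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_hu'E_hb_h\Big|\lesssim\|b\|_F\sqrt{x/n}+\|b\|_\infty\,x/n .$$

*(ii) Let $\mathcal I\subset\{-L,\dots,L\}$, where $L\ge1$ and $\log L\lesssim N$, and let $x\ge N$. With probability at least $1-e^{-x}$,*
$$\sup_{|z|=1}\Big\|\sum_{h\in\mathcal I}E_hz^h\Big\|_{\rm op}\lesssim\sqrt{Lx/n}+Lx/n .$$

*(iii) Let $\mathbb T=(\widehat\Gamma_{j-i})_{|i|,|j|\le L}$. Then $n\mathbb T$ is the Gram matrix of the zero-padded lag matrix with rows $(y_{t-i}')_{|i|\le L}$. Under the conditions of (ii), $\|\mathbb T\|_{\rm op}\lesssim1+Lx/n$ with probability at least $1-e^{-x}$.*

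*Proof.* The variable in (i) is a centered quadratic form in a Gaussian vector with covariance at most $\lambda_+I$. Its matrix is $n^{-1}$ times a section of the block Toeplitz operator with symbol $ub(z)'$. This matrix has Frobenius norm at most $\|b\|_F/\sqrt n$ and operator norm at most $\|b\|_\infty/n$. The Gaussian variance formula and the Hanson–Wright inequality prove (i).

For (ii), apply (i) to the real and imaginary parts of $b_h=z^hv\,1\{h\in\mathcal I\}$. For these, $\|b\|_F^2$ and $\|b\|_\infty$ are at most $2L+1$. Take a union bound over $u$ and $v$ in $1/4$-nets of the sphere, and over the $8L$th roots of unity. There are $e^{O(N)}$ choices. Bernstein's inequality extends the bound to the whole circle at the cost of a factor two.

For (iii), the Gram identity is immediate. The matrix $\mathbb E\mathbb T$ is block Toeplitz with a Fejér mean of $\Gamma$ as its symbol, so its norm is at most $\lambda_+$. Part (ii), with $2L$ in place of $L$, bounds $\mathbb T-\mathbb E\mathbb T$. ∎

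**Lemma 3.** *Let $\mathbb P$ be the joint law of the three segments, and let $\mathbb Q$ be the product of their marginal laws. Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\le e^{Ck}\,\mathbb Q(\mathcal E)^c$.*

*Proof.* Let $V$ and $V_0$ be the two covariance matrices. By Lemma 1(ii), $V-V_0$ has rank at most $4k$. The eigenvalues $\lambda_i$ of $V_0^{-1/2}VV_0^{-1/2}$ lie in $[\lambda_-/\lambda_+,\lambda_+/\lambda_-]$, and all but $4k$ of them equal one. With $p=1+\lambda_-/(2\lambda_+)$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^p=\prod_i\lambda_i^{-(p-1)/2}\{p-(p-1)\lambda_i\}^{-1/2}\le e^{Ck}.$$
Hölder's inequality gives the claim with $c=1-1/p$. ∎

**Lemma 4.** *For $M\ge1$, let $h_j=(j/M)e^{-j/M}$, and define*
$$\varphi_{\theta,\vartheta}(z)=M^{-1}\sum_{j\ge1}h_j\cos(j\theta+\vartheta)z^j.$$
*This filter has a stable real representation of the form (1) with state dimension at most four. Moreover, $\sum_jh_j^2\asymp M$ and*
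$$|\varphi_{\theta,\vartheta}(e^{i\omega})|\lesssim\chi(\omega-\theta)+\chi(\omega+\theta),$$
*where $\chi$ is $2\pi$-periodic and $\chi(\omega)=(1+M^2\omega^2)^{-1}$ for $|\omega|\le\pi$. All constants are absolute.*

*Proof.* Let $\varrho=e^{-1/M}$. The coefficients satisfy the linear recursion with characteristic polynomial $(x^2-2\varrho x\cos\theta+\varrho^2)^2$, whose companion matrix gives the representation. The order of $\sum_jh_j^2$ follows by comparison with an integral. Finally,
$$M^{-1}h(z)=\frac{\varrho z}{M^2(1-\varrho z)^2},\qquad |1-\varrho e^{i\omega}|^2=(1-\varrho)^2+4\varrho\sin^2(\omega/2)\gtrsim M^{-2}+\omega^2$$
for $|\omega|\le\pi$. Writing the cosine as the average of two exponentials gives the bound. ∎
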